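\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Finite-$N$ universality for products of Wigner matrices]{\sc Singular values of products of Wigner matrices: the exact extent of finite-$N$ universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Averages of characteristic polynomials, products of random matrices, Wigner matrices, Schur polynomials, universality.}

\begin{abstract}
Consider a product of $M$ matrices of size $N\times N$ with independent real or complex entries, not necessarily identically distributed, having zero mean, unit variance and finite moments. Akemann, G\"otze and Neuschel showed that the average characteristic polynomial of the hermitised product is the same for all such ensembles. We determine all continuous, polynomially bounded symmetric functions of the squared singular values that have this property. They form a finite-dimensional space of polynomials with an explicit basis. The space is spanned by the coefficients of the characteristic polynomial if and only if $M\geq N$. For $M<N$ there are new exact identities, in which higher moments of the entries occur and then cancel. At fixed $M$ their number grows like $\exp\big((\pi+o(1))\sqrt{2N/(3M)}\big)$. We also show that a function in this class must be a polynomial of degree at most $N+N^2/4$ even if agreement is only required for factors with i.i.d.\ complex entries.
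\end{abstract}

\maketitle

\section{Introduction and Main Results}

Universality in random matrix theory is usually a statement about large matrices. The average characteristic polynomial is an exception, since for many ensembles with independent entries it equals its Gaussian counterpart at every matrix size. This goes back to the work of Godsil and Gutman on matchings \cite{GG} and of Forrester and Gamburd on a single Wigner matrix \cite{FG}. Akemann, G\"otze and Neuschel \cite{AGN} asked which other objects have this property, and added the characteristic polynomials of matrix products to the list. In this article we find the complete list for singular values.

Let $X_1,\ldots,X_M$ be random matrices of size $N\times N$. As in \cite{AGN}, we speak of a \emph{Wigner ensemble} if all entries $x^{(k)}_{i,j}$ are independent, with arbitrary real or complex distributions subject to
\begin{equation}\label{wigner}
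\E\big[x^{(k)}_{i,j}\big]=0,\qquad \E\big[|x^{(k)}_{i,j}|^2\big]=1 .
\end{equation}
Variances depending on $k$ can be restored by scaling. To make all averages exist we assume that the entries have finite moments of every order. Standard complex Gaussian entries give Ginibre matrices. We write
\begin{equation}
W=(X_1\cdots X_M)^*(X_1\cdots X_M),\qquad \widetilde W=(X_1^*X_1)\cdots(X_M^*X_M).
\end{equation}
In the Ginibre case the eigenvalues of $W$ form a determinantal point process \cite{AIK}, with monic biorthogonal polynomials
\begin{equation}\label{pn}
p_n(x)=\sum_{k=0}^n(-1)^{n-k}\binom nk\Big(\frac{n!}{k!}\Big)^M x^k .
\end{equation}
By \cite[Theorem 1.1]{AGN}, the average characteristic polynomials of $W$ and of $\widetilde W$ equal $p_N$ in every Wigner ensemble.

It is useful to expand the characteristic polynomial before averaging:
\begin{equation}\label{bdef}
\det[xI_N-A]=\sum_{m=0}^N(-1)^m\,b_m(A)\,p_{N-m}(x).
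\end{equation}
Let $e_n(A)$ be the $n$th elementary symmetric polynomial of the eigenvalues of $A$. Binomial inversion of \eqref{pn} gives
\begin{equation}\label{bm}
b_m=\sum_{n=0}^m(-1)^{m-n}\binom{N-n}{m-n}\Big(\frac{(N-n)!}{(N-m)!}\Big)^M e_n .
\end{equation}
In particular, $b_1,\ldots,b_N$ are algebraically independent generators of the symmetric polynomials. The result of \cite{AGN} says that each of them has mean zero. Our first theorem allows a further factor inside the average.

\begin{theorem}\label{identities}
Let $\varphi$ be a symmetric polynomial of degree at most $d$ in the $N$ eigenvalues. In every Wigner ensemble,
\begin{equation}\label{new}
\E\big[\varphi(W)\,b_m(W)\big]=\E\big[\varphi(\widetilde W)\,b_m(\widetilde W)\big]=0\qquad\text{for } Md<m\leq N .
\end{equation}
Equivalently, $\E\big[\varphi(W)\det[xI_N-W]\big]$ is a linear combination of the $p_n(x)$ with $N-Md\leq n\leq N$, and likewise for $\widetilde W$.
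\end{theorem}

The case $d=0$ is the theorem of \cite{AGN}. It is explained there by the fact that each entry and its conjugate enter at most once, so that higher moments never appear. For $d\geq1$ they do appear. As an example take $N=2$, $M=1$ and $\E[|x_{i,j}|^4]=m_4$. Then $b_2=e_2-e_1+2$, and
\begin{equation*}
\E[e_1b_2]=\E[e_1e_2]-\E[e_1^2]+2\,\E[e_1]=(4m_4+4)-(4m_4+12)+8=0 .
\end{equation*}
For Ginibre matrices the band width $Md$ reflects the $(M+2)$-term recurrence for the $p_n$ found by Kuijlaars and Zhang \cite{KZ}. Theorem \ref{identities} shows that this band structure survives without a determinantal point process.

Our main result is that there are no other identities. By an \emph{observable} we mean a continuous symmetric function $f:[0,\infty)^N\to\C$ of at most polynomial growth, evaluated at the eigenvalues of a non-negative matrix. We call $f$ \emph{universal} if $\E[f(W)]$ has the same value in all Wigner ensembles with the given $N$ and $M$.

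\begin{theorem}\label{complete}
For all $N,M\geq1$, a basis of the space of universal observables is given by the constant $1$ and the products
\begin{equation}\label{basis}
b_{m_1}b_{m_2}\cdots b_{m_h},\qquad N\geq m_1\geq\ldots\geq m_h\geq1,\quad m_1>M(m_2+\ldots+m_h),
\end{equation}
where $h\geq1$. The same functions form a basis of the symmetric polynomials $f$ for which $\E[f(\widetilde W)]$ is the same in all Wigner ensembles. With $\mathrm{par}(r)$ the number of partitions of $r$, the dimension of this space is
\begin{equation}\label{dim}
\delta_{N,M}=1+\sum_{r\geq0}\mathrm{par}(r)\max(N-Mr,0).
\end{equation}
\end{theorem}

We have $\delta_{N,M}=N+1$ precisely when $M\geq N$. Thus \cite[Theorem 1.1]{AGN} cannot be extended to a single further observable once the number of factors reaches the matrix size. At fixed $M$, on the other hand, the Hardy-Ramanujan asymptotics gives $\log\delta_{N,M}\sim\pi\sqrt{2N/(3M)}$ as $N\to\infty$.

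The proof of completeness uses entries with different distributions, as permitted in \cite{AGN}. The space stays finite-dimensional without this freedom.

\begin{theorem}\label{iid}
Let $X_2,\ldots,X_M$ be Ginibre matrices and let $f$ be an observable. Suppose that $\E[f(W)]$ is the same in all such Wigner ensembles in which $X_1$ has i.i.d.\ complex entries. Then $f$ is a polynomial of degree at most $N+N^2/4$.
\end{theorem}

In particular, no bounded non-constant observable is universal. This applies to the ratio $\det[xI_N-W]/\det[yI_N-W]$ with $x\neq y$ and $y\notin[0,\infty)$. Its average yields the kernel of a polynomial ensemble \cite{DF}, and its evaluation for Wigner matrices was raised as a problem in \cite{AGN}. By Theorem \ref{iid} there is no formula for it in terms of the moments \eqref{wigner} alone. Theorem \ref{identities} still constrains its expansion at $y=\infty$, where the coefficient of $y^{-N-d}$ involves only the $p_n(x)$ with $n\geq N-Md$.

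We emphasise that $\E[x^2]$ is not prescribed in \eqref{wigner}, and that Theorems \ref{complete} and \ref{iid} make use of this. A subclass such as the real matrices satisfies all identities \eqref{new}, but may satisfy more. The analogous classification for the complex eigenvalues of $X_1\cdots X_M$ is not treated here.

The closest earlier results are those of \cite{FG,AGN}. They rest on the orthogonality of minors, as do the exact formulas for other ensembles in \cite{MSS,HPS}. Koehler and Leung \cite{KL} recently gave an exact formula for the mean $\alpha$-characteristic polynomial of a Hermitian Wigner matrix, but that polynomial is in general not a function of the spectrum. In the other direction, particular averages are known to depend on the fourth moment, for instance that of two characteristic polynomials \cite{GK}. We are not aware of a previous classification, even for $M=1$.

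\section{Finite-$N$ identities with an inserted polynomial:\\ Proof of Theorem \ref{identities}}

We will show that $b_m$ keeps mean zero when the entries attached to fewer than $m$ indices are fixed arbitrarily. Any single monomial of $\varphi(W)$ can then be absorbed into the conditioning.

We first set up notation, referring to \cite{Mac} for symmetric functions. Partitions $\lambda$ have size $|\lambda|$ and length $\ell(\lambda)\leq N$, and $s_\lambda$ is the Schur polynomial. Let $\mathcal P$ be the space of polynomials in the entries of a complex $N\times N$ matrix $A$. It is the direct sum of the spaces $\mathcal P_\lambda$ spanned by the matrix elements of the irreducible polynomial representations $\pi_\lambda$ of $GL_N$, see \cite[Chapter 5]{GW}, and $s_\lambda=\tr\pi_\lambda\in\mathcal P_\lambda$. We define invertible operators $D$ and $T$ on $\mathcal P$ by
\begin{equation}
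D|_{\mathcal P_\lambda}=[N]_\lambda:=\prod_{(i,j)\in\lambda}(N+j-i),\qquad (Tf)(A)=f(I_N+A).
\end{equation}
Every substitution $A\mapsto BAC$ preserves each $\mathcal P_\lambda$, and hence commutes with $D$. We put
\begin{equation}\label{Pdef}
P_\lambda=D^{-M}T^{-1}s_\lambda .
\end{equation}
For $M=1$ these are multivariate Laguerre polynomials, cf.\ \cite{JKM}. Since $T^{-1}e_m=\sum_n(-1)^{m-n}\binom{N-n}{m-n}e_n$ and $De_n=\frac{N!}{(N-n)!}e_n$, Eq.\ \eqref{bm} shows that $b_m$ is a multiple of $P_{(1^m)}=D^{-M}T^{-1}e_m$.

Throughout, $G$ denotes a Ginibre matrix. The next lemma is a form of the classical formulas for central and non-central Wishart matrices, cf.\ \cite{James}.

\begin{lemma}\label{gauss}
For $f\in\mathcal P$, $A\geq0$ and any $N\times N$ matrix $B$,
\begin{align}
\E\big[f(A^{1/2}G^*GA^{1/2})\big]&=(Df)(A),\label{central}\\
\E\big[f\big((B+G)^*(B+G)\big)\big]&=(D^{-1}TDf)(B^*B).\label{noncentral}
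\end{align}
\end{lemma}

\begin{proof}
By unitary invariance and Schur's lemma, $\E[\pi_\lambda(G^*G)]$ is a scalar. The standard average $\E[s_\lambda(G^*G)]=[N]_\lambda s_\lambda(I_N)$, see \cite{James,JKM}, identifies it as $[N]_\lambda$. This gives \eqref{central}.

The left-hand side of \eqref{noncentral} is a polynomial in $B,\overline B$ that is invariant under $B\mapsto UB$ for unitary $U$. By the first fundamental theorem of invariant theory \cite[Chapter 5]{GW} it equals $\tilde f(B^*B)$ for some $\tilde f\in\mathcal P$. Take $B=G'A^{1/2}$ with an independent Ginibre matrix $G'$. Then $B+G$ is distributed as $G(I_N+A)^{1/2}$, so that \eqref{central} gives $D\tilde f=TDf$.
\end{proof}

Let $\Pi_V$ be the orthogonal projection onto a subspace $V\subset\C^N$. We say that $g\in\mathcal P$ is \emph{null on $V$} if $g(I_N+\Pi_VZ\Pi_V)=0$ for all $Z$. As $g$ is a polynomial, it suffices to check this for $Z\geq0$. For $R\subset\{1,\ldots,N\}$ we write $\C^R$ for the coordinate subspace and $\Pi_R$ for its projection.

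\begin{lemma}\label{transfer}
Let $R,R'\subset\{1,\ldots,N\}$. Suppose that the entries of $X$ lying in a row from $R$ or in a column from $R'$ are deterministic, and that the others are independent standard complex Gaussians. For $g\in\mathcal P$ define
\begin{equation}\label{Qdef}
(Qg)(A)=\E\big[(D^{-1}g)(X^*AX)\big].
\end{equation}
Let $V\supset\C^R$. If $g$ is null on every $V'\supset\C^{R'}$ with $\dim V'\leq\dim V+|R'|$, then $Qg$ is null on $V$.
\end{lemma}

\begin{proof}
For a matrix $B$ put $B''=(I_N-\Pi_V)B(I_N-\Pi_{R'})$ and $B'=B-B''$. This is the orthogonal decomposition with respect to the space $\mathcal L=\{B:B''=0\}$. On $\mathcal L$ consider the polynomial in $B,\overline B$
\begin{equation*}
F(B)=\E\big[(D^{-1}g)\big((B+G'')^*(B+G'')\big)\big].
\end{equation*}
Since $G'$ and $G''$ are independent, Eq.\ \eqref{noncentral} gives
\begin{equation}\label{smoothed}
\E[F(B+G')]=(D^{-1}Tg)(B^*B),\qquad B\in\mathcal L .
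\end{equation}
For $B\in\mathcal L$ the range of $B^*$ lies in $V'=\C^{R'}+B^*V$. By hypothesis $Tg$ is annihilated by the substitution $Z\mapsto\Pi_{V'}Z\Pi_{V'}$, and therefore so is $D^{-1}Tg$. Hence \eqref{smoothed} vanishes on $\mathcal L$. Averaging over $G'$ does not change the terms of highest degree of a polynomial, so $F=0$.

Now let $A=I_N+\Pi_VZ\Pi_V$ with $Z\geq0$. We can write $X=X_0+(I_N-\Pi_R)G(I_N-\Pi_{R'})$, where $X_0$ contains the deterministic entries. Because $V\supset\C^R$, we have $X''=G''$, and this is independent of $X'$. Moreover $A^{1/2}X''=X''$ and $A^{1/2}X'\in\mathcal L$. It follows that $(Qg)(A)=\E[F(A^{1/2}X')]=0$.
\end{proof}

\begin{prop}\label{conditional}
Let $R_0,\ldots,R_M\subset\{1,\ldots,N\}$ satisfy $\sum_k|R_k|<m\leq N$. In every Wigner ensemble,
\begin{align}
\E\big[b_m(W)\,\big|\,x^{(k)}_{i,j}:\ 1\leq k\leq M,\ i\in R_{k-1}\text{ or }j\in R_k\big]&=0,\label{cond1}\\
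\E\big[b_m(\widetilde W)\,\big|\,x^{(k)}_{i,j}:\ 1\leq k\leq M,\ i\in R_k\big]&=0.\label{cond2}
\end{align}
\end{prop}

\begin{proof}
By the Cauchy-Binet formula, $e_n(W)$ and $e_n(\widetilde W)$ have degree at most one in each entry and at most one in its conjugate. The same is then true for $b_m$. We may therefore fix the conditioned entries and replace all others by standard complex Gaussians. Let $g=T^{-1}e_m$, so that $g(A)=0$ whenever $\rank(A-I_N)<m$.

Let $Q_k$ be the operator \eqref{Qdef} for $X_k$. It commutes with $D$, so the left-hand side of \eqref{cond1} is a multiple of $(Q_1\cdots Q_Mg)(I_N)$. We claim that $Q_{k+1}\cdots Q_Mg$ is null on every $V\supset\C^{R_k}$ with $\dim V\leq|R_0|+\ldots+|R_k|$. For $k=M$ this holds by the choice of $g$. Lemma \ref{transfer} with $R=R_{k-1}$ and $R'=R_k$ leads from $k$ to $k-1$. The case $k=0$ gives \eqref{cond1}.

For \eqref{cond2}, observe that $g(A_1\cdots A_M)=0$ if $\rank(A_k-I_N)\leq|R_k|$ for all $k$. By Lemma \ref{transfer} with $R=R_k$, $R'=\emptyset$ and $V=\C^{R_k}$, the functional $u\mapsto\E[(D^{-1}u)(X_k^*X_k)]$ annihilates every $u\in\mathcal P$ that vanishes on $\{A:\rank(A-I_N)\leq|R_k|\}$. Applying these functionals in the variables $A_M,\ldots,A_1$ in turn yields $\E[(D^{-M}g)(\widetilde W)]=0$.
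\end{proof}

From now on we write both products as $A_1A_2\cdots A_{2M}$, where for $k=1,\ldots,M$
\begin{equation}\label{word}
\begin{aligned}
A_{M+k}&=X_k,& A_{M+1-k}&=X_k^*&&\text{for }W,\\
A_{2k}&=X_k,& A_{2k-1}&=X_k^*&&\text{for }\widetilde W .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{identities}]
Express $\varphi$ through traces of powers, and expand $\varphi(A_1\cdots A_{2M})$ into monomials in the matrix entries. For each monomial there are index sets $U_0,U_1,\ldots,U_{2M}=U_0$ of size at most $d$, such that its factors from $A_t$ have row index in $U_{t-1}$ and column index in $U_t$.

For $W$, put $R_k=U_{M-k}\cup U_{M+k}$ for odd $k$ and $R_k=\emptyset$ for even $k$. One of $k-1$ and $k$ is odd, so the monomial depends only on the entries conditioned on in \eqref{cond1}. We have $|R_k|\leq2d$ and $|R_M|\leq d$, and thus $\sum_k|R_k|\leq Md<m$ for either parity of $M$. For $\widetilde W$, put $R_0=\emptyset$ and $R_k=U_{2k-1}$, and use \eqref{cond2}. In both cases the product of the monomial with $b_m$ has mean zero. Summing over the monomials proves \eqref{new}, and the equivalent statement follows from \eqref{bdef}.
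\end{proof}

\section{Completeness of the list of identities:\\ Proof of Theorems \ref{complete} and \ref{iid}}

We test a universal observable against small perturbations of the Ginibre ensemble. Perturbations of one factor will show that it is a polynomial and will settle the case $M=1$. Simultaneous perturbations of all factors then produce the dependence on $M$.

Let $\gamma$ be the standard Gaussian measure on $\C$, and let $\E_\gamma$ denote the average over Ginibre matrices. Let $\mathcal N$ be the orthogonal complement of $1,x,\bar x,|x|^2$ in $L^2(\gamma)$.

\begin{lemma}\label{perturb}
Let $F$ be a continuous, polynomially bounded function of the matrix entries, whose mean is the same in all Wigner ensembles. For distinct entries $x_1,\ldots,x_n$, $n\geq1$, and $u_1,\ldots,u_n\in\mathcal N$,
\begin{equation}\label{orth}
\E_\gamma\big[F\,u_1(x_1)\cdots u_n(x_n)\big]=0 .
\end{equation}
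\end{lemma}

\begin{proof}
First let the $u_i$ be real and bounded. For small real $\epsilon_i$, the measure $(1+\epsilon_iu_i)\gamma$ is a probability distribution satisfying \eqref{wigner}. Give $x_i$ this distribution and keep the other entries Gaussian. The mean of $F$ is a constant polynomial in the $\epsilon_i$, and its coefficient of $\epsilon_1\cdots\epsilon_n$ is the left-hand side of \eqref{orth}. The space $\mathcal N$ is closed under conjugation, and its bounded elements are dense in it because it is closed and of finite codimension. The general case follows by linearity and continuity.
\end{proof}

We call a non-constant monomial $\prod x_{i,j}^{a_{i,j}}\bar x_{i,j}^{\,a'_{i,j}}$ \emph{heavy} if $\max(a_{i,j},a'_{i,j})\geq2$ for every entry that occurs in it. The \emph{excess} of a partition is the number of its boxes outside the first column,
\begin{equation}
\ex(\lambda)=|\lambda|-\ell(\lambda).
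\end{equation}
A partition of length $\ell$ and excess $r$ has the form $\rho+1^\ell$ with $|\rho|=r$, where the sum is taken part by part.

\begin{lemma}\label{heavy}
Let $\varphi$ be a homogeneous symmetric polynomial of degree $d\geq1$. If $\varphi(X^*X)$ contains no heavy monomial, then $\varphi$ is a linear combination of the $s_\lambda$ with $\ell(\lambda)>\ex(\lambda)$.
\end{lemma}

\begin{proof}
Let $\varphi\neq0$, and let $\ell$ be the smallest length occurring in its Schur expansion. We assume $d\geq2\ell$ and construct a heavy monomial.

Restrict $X$ to its upper left $\ell\times\ell$ block. On $\ell\times\ell$ matrices we have $\varphi=\det\cdot\,\psi$, where $\psi\neq0$ is symmetric and homogeneous of degree $d-\ell$. In the expansion of $\psi$ into monomial symmetric polynomials, choose a partition $\nu=(\nu_1,\ldots,\nu_h)$ with coefficient $a_\nu\neq0$ and with the largest possible number $h$ of parts. Since $h\leq\ell\leq|\nu|$, there are integers $c_i$ with
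\begin{equation}\label{blocks}
1\leq c_i\leq\nu_i,\qquad c_1+\ldots+c_h=\ell .
\end{equation}
Let $B=B_1\oplus\ldots\oplus B_h$ have diagonal blocks of sizes $c_i$. Each monomial of $\psi$ involves at most $h$ eigenvalues. If it has positive degree in every block, it therefore involves exactly one eigenvalue of each. Hence the part of $\varphi(B)$ that has degree $c_i+\nu_i$ in $B_i$ for all $i$ is
\begin{equation}\label{blockpart}
a_\nu\prod_{i=1}^h\det[B_i]\,\tr B_i^{\nu_i}.
\end{equation}

We treat the entries of $X$ and of $X^*$ as independent variables. Setting some of them to zero does not change the coefficients of the monomials in the others. In $X$ we keep only the diagonal. In $X^*$ we keep, within each diagonal block of size $c=c_i$, the position $(1,1)$ and, if $c\geq2$, the cyclic positions $(1,2),(2,3),\ldots,(c,1)$. Put $B=X^*X$.

If $c_i=1$, the $i$th factor in \eqref{blockpart} is $(x\bar x)^{\nu_i+1}$ for a single entry $x$. If $c_i\geq2$, let $y$ be the product of the entries of $B_i$ in the cyclic positions, and let $t$ be its $(1,1)$ entry. Then $\det[B_i]=\pm y$, and $\tr B_i^{\nu_i}$ contains $yt^{\nu_i-c_i}$ with a positive coefficient. So the $i$th factor contains $y^2t^{\nu_i-c_i}$. With indices counted within the block and modulo $c_i$, this is
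\begin{equation}\label{cycle}
|x_{1,1}|^{2(\nu_i-c_i)}\prod_{j=1}^{c_i}x_{j,j}^2\,\bar x_{j+1,j}^{\,2}.
\end{equation}
The product of these monomials over all blocks is heavy and has a non-zero coefficient.
\end{proof}

\begin{prop}\label{onefactor}
Let $f$ be a universal observable, or a symmetric polynomial for which $\E[f(\widetilde W)]$ is the same in all Wigner ensembles. Then
\begin{equation}\label{expansion}
f=c_\emptyset+\sum_{\lambda:\ \ell(\lambda)>\ex(\lambda)}c_\lambda P_\lambda .
\end{equation}
The sum is finite, since its partitions satisfy $|\lambda|<2N$.
\end{prop}

\begin{proof}
We use \eqref{central} to define $D$ on all observables. By dominated convergence $Df$ is again an observable. For $A>0$ the Wishart density gives
\begin{equation*}
(Df)(A)=\mathrm{const}\cdot\det[A]^{-N}\int_{Y>0}f(Y)\,e^{-\tr A^{-1}Y}\,dY,
\end{equation*}
so $D$ is injective on observables by uniqueness of the Laplace transform. Comparing eigenvalues, we also have $(Df)(A)=\E[f(G^*AG)]$ and, for polynomials $f$ and all $A$, $(Df)(A)=\E[f(AG^*G)]$. Taking $X_2,\ldots,X_M$ to be Ginibre matrices, we conclude in both cases that
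\begin{equation*}
F(X)=(D^{M-1}f)(X^*X)
\end{equation*}
has the same mean for all Wigner matrices $X$.

Let $H$ be the operator $(H\Phi)(X)=\E[\Phi(X+G)]$ on polynomials in $X,\overline X$. The images of the monomials under $H^{-1}$ are products of It\^o's complex Hermite polynomials, and they form an orthogonal basis of $L^2(\gamma^{\otimes N^2})$ \cite{Ito}. Thus $F=\sum_{j\geq0}H^{-1}\Phi_j$ in $L^2$, with unique homogeneous polynomials $\Phi_j$ of degree $j$. By uniqueness, each $\Phi_j$ inherits the invariance of $F$ under left and right multiplication by unitary matrices. Hence $\Phi_j=0$ for odd $j$, and $\Phi_{2d}(X)=\varphi_d(X^*X)$ with $\varphi_d$ symmetric and homogeneous of degree $d$.

The Hermite polynomial with leading term $x^a\bar x^{a'}$ belongs to $\mathcal N$ if $\max(a,a')\geq2$. By Lemma \ref{perturb}, no $\Phi_{2d}$ contains a heavy monomial. Lemma \ref{heavy} then shows that $\varphi=\sum_d\varphi_d$ is a finite linear combination of $1$ and of the $s_\lambda$ with $\ell(\lambda)>\ex(\lambda)$. By \eqref{noncentral} and continuity, $D^{M-1}f=D^{-1}T^{-1}D\varphi$. Injectivity of $D$ gives
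\begin{equation}\label{fphi}
f=D^{-M}T^{-1}D\varphi,
\end{equation}
which has the form \eqref{expansion} by \eqref{Pdef}.
\end{proof}

Next we construct linear functionals that detect the $P_\lambda$ with $\ex(\lambda)<\ell(\lambda)\leq M\ex(\lambda)$. We denote by $\chi_\rho$, $|\rho|=r$, the irreducible characters of the symmetric group $S_r$.

\begin{prop}\label{functional}
Fix one of the two products in \eqref{word}. Let $1\leq r\leq N$, $\pi\in S_r$ and $0\leq j\leq\min((M-1)r,N-r)$. There are a linear functional $\Lambda$ on symmetric polynomials and a polynomial $q$ of degree exactly $j$ with the following properties.
\begin{enumerate}
\item[(i)] $\Lambda(f)=0$ if $\E[f(A_1\cdots A_{2M})]$ is the same in all Wigner ensembles.
\item[(ii)] $\Lambda(s_\mu)=0$ if $\ex(\mu)<r$, and also if $\ex(\mu)=r>\ell(\mu)$.
\item[(iii)] For $|\rho|=r$ and $r\leq n\leq N$,
\begin{equation}\label{Lschur}
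\Lambda(s_{\rho+1^n})=\sign(\pi)\,\chi_\rho(\pi)\,\big((n-r)!\big)^M\binom{N-r}{n-r}^{M+1}q(n).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
The entries of $A_1,\ldots,A_{2M}$ are the $x^{(k)}_{i,l}$ and their conjugates, again regarded as independent variables. Take subsets $J_0,J_1,\ldots,J_{2M}=J_0$ of $\{1,\ldots,N\}$ with $r$ elements each, to be specified at the end. Choose bijections $\sigma_t:J_{t-1}\to J_t$ whose composition is $\pi$, under an identification of $J_0$ with $\{1,\ldots,r\}$. We call the variables $(A_t)_{i,\sigma_t(i)}$, $i\in J_{t-1}$, \emph{marked}.

To define $\Lambda(f)$, start from the polynomial $f(A_1\cdots A_{2M})$. For every entry $x$ such that $x$ or $\bar x$ is marked, take the coefficient of $x^a\bar x^{a'}$, where a marked variable has exponent $2$ and an unmarked one has exponent $0$. Then average over all other entries with respect to $\gamma$. On polynomials of bounded degree, taking such a coefficient is integration against $u\gamma$ for some polynomial $u$. It annihilates $1,x,\bar x,|x|^2$, so $u\in\mathcal N$. Property (i) thus follows from Lemma \ref{perturb}.

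Consider a monomial of $s_\mu(A_1\cdots A_{2M})$ and fix $t$ modulo $2M$. Its degree $\alpha_i$ in the $i$th column of $A_t$ equals its degree in the $i$th row of $A_{t+1}$, and $\sum_i\alpha_i=|\mu|$. At least $\ell(\mu)$ of the $\alpha_i$ are positive, because $s_\mu$ vanishes on matrices of rank less than $\ell(\mu)$. Therefore
\begin{equation}\label{weights}
\sum_i\max(\alpha_i-1,0)\leq\ex(\mu).
\end{equation}
A monomial contributing to $\Lambda$ has $\alpha_i\geq2$ for all $i\in J_t$. Hence $\Lambda(s_\mu)=0$ if $\ex(\mu)<r$.

Let $\ex(\mu)=r$ and write $\mu=\rho+1^n$ with $n=\ell(\mu)$. Now \eqref{weights} forces $\alpha_i=2$ on $J_t$. We may thus set to zero all unmarked variables of $A_t$ in the rows $J_{t-1}$ or in the columns $J_t$. The product then becomes $B\oplus C$. Here $B$ is an $r\times r$ matrix whose only non-zero entries $y_i=B_{i,\pi(i)}$ are products of marked variables, and $C$ is the product of the sub-matrices of the $A_t$ with rows outside $J_{t-1}$ and columns outside $J_t$. In
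\begin{equation*}
s_\mu(B\oplus C)=\sum_{\kappa\subset\mu}s_\kappa(B)\,s_{\mu/\kappa}(C)
\end{equation*}
we need the coefficient of $y_1^2\cdots y_r^2$, so $|\kappa|=2r$ and $\ell(\kappa)\leq r$. Then $r\leq\ex(\kappa)\leq\ex(\mu)=r$, which requires $n\geq r$ and $\kappa=\rho+1^r$. This completes the proof of (ii).

For this $\kappa$ we have $s_\kappa(B)=\det[B]\,s_\rho(B)$ and $s_{\mu/\kappa}=e_{n-r}$. By the Frobenius formula the coefficient of $y_1\cdots y_r$ in $s_\rho(B)$ is $\chi_\rho(\pi)$. So $B$ contributes the factor $\sign(\pi)\chi_\rho(\pi)$. For $C$, the Cauchy-Binet formula gives
\begin{equation*}
e_{n-r}(C)=\sum_{K_1,\ldots,K_{2M}=K_0}\ \prod_{t=1}^{2M}\det\big[(A_t)_{K_{t-1},K_t}\big],\qquad |K_t|=n-r,\quad K_t\cap J_t=\emptyset .
\end{equation*}
Each term contains one minor of $X_k$ and one of $X_k^*$. As in \cite[Lemma 2.1]{AGN}, its average vanishes unless for every $k$ these are conjugate minors, taken from the same rows and columns of $X_k$. This remains true when the conjugates of the marked variables are set to zero. Those variables do not occur in a pair of conjugate minors, so each remaining term has average $((n-r)!)^M$.

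It remains to count these terms. We use
\begin{equation}\label{falling}
\binom{N-r-i}{n-r}=\binom{N-r}{n-r}\,q_i(n),\qquad q_i(n)=\prod_{a=0}^{i-1}\frac{N-n-a}{N-r-a},
\end{equation}
valid for $0\leq i\leq N-r$. For $W$ the condition on the minors is $K_{M-k}=K_{M+k}$ for $k=0,\ldots,M$. With $|J_{M-k}\cup J_{M+k}|=r+j_k$, the number of terms is $\prod_{k=0}^M\binom{N-r-j_k}{n-r}$. Here $j_0=j_M=0$, while $j_1,\ldots,j_{M-1}$ can be chosen freely between $0$ and $\min(r,N-r)$. We choose them with sum $j$ and put $q=\prod_kq_{j_k}$.

For $\widetilde W$ the condition is $K_0=K_2=\ldots=K_{2M-2}$. We choose the $M$ sets $J_0,J_2,\ldots,J_{2M-2}$ so that their union has $r+j\leq\min(Mr,N)$ elements. The number of terms is then $\binom{N-r}{n-r}^M\binom{N-r-j}{n-r}$, and we put $q=q_j$. In both cases \eqref{falling} gives \eqref{Lschur}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complete}]
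We treat $W$ and $\widetilde W$ together. The products \eqref{basis} have mean zero by Theorem \ref{identities}, applied with $\varphi=b_{m_2}\cdots b_{m_h}$. Together with $1$ they are $\delta_{N,M}$ distinct monomials in the algebraically independent $b_1,\ldots,b_N$. It is therefore enough to bound the dimension from above by $\delta_{N,M}$.

The number of partitions with $N\geq\ell(\lambda)>M\ex(\lambda)$ is $\delta_{N,M}-1$. Let $f$ be as in Proposition \ref{onefactor}, and suppose that $c_\emptyset=0$ and $c_\lambda=0$ for all these partitions. The bound follows if we show that $f=0$.

Assume that $f\neq0$. Let $r$ be the largest excess of a partition with $c_\lambda\neq0$, and let $\ell$ be the smallest length among such partitions of excess $r$. Then
\begin{equation*}
1\leq r<\ell\leq\min(Mr,N).
\end{equation*}
For any $\pi\in S_r$ we can thus take $\Lambda$ from Proposition \ref{functional} with $j=\ell-r$.

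To evaluate $\Lambda(P_\lambda)$ we use the binomial formula \cite[I.3, Example 10]{Mac}, which gives
\begin{equation*}
P_\lambda=\sum_{\mu\subset\lambda}(-1)^{|\lambda|-|\mu|}\,\frac{d_{\lambda\mu}}{[N]_\mu^M}\,s_\mu,\qquad d_{\lambda\mu}=\det\left[\binom{\lambda_a+N-a}{\mu_b+N-b}\right]_{a,b=1}^N .
\end{equation*}
As $\mu\subset\lambda$ implies $\ex(\mu)\leq\ex(\lambda)$, property (ii) gives $\Lambda(P_\lambda)=0$ for $\ex(\lambda)<r$. For $\lambda=\rho+1^{m}$ with $|\rho|=r$ and $m\geq\ell$, only $\mu=\rho+1^n$ with $r\leq n\leq m$ can contribute. For these $\mu$ the matrix defining $d_{\lambda\mu}$ is block triangular, with diagonal blocks of sizes $n$, $m-n$ and $N-m$. The outer two blocks are unitriangular and the middle one does not depend on $\rho$. Comparison with $\rho=\emptyset$ therefore shows that $d_{\lambda\mu}=\binom{N-n}{m-n}$. Furthermore,
\begin{equation*}
[N]_{\rho+1^n}=\frac{N!\,[N+1]_\rho}{(N-n)!},\qquad \binom{N-n}{m-n}\binom{N-r}{n-r}=\binom{N-r}{m-r}\binom{m-r}{n-r}.
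\end{equation*}
Inserting \eqref{Lschur} we obtain
\begin{equation*}
\Lambda(P_{\rho+1^m})=\sign(\pi)\chi_\rho(\pi)\Big(\frac{(N-r)!}{N!\,[N+1]_\rho}\Big)^M\binom{N-r}{m-r}\sum_{n=r}^m(-1)^{m-n}\binom{m-r}{n-r}q(n).
\end{equation*}
The last sum is a finite difference of order $m-r$ of a polynomial of degree $\ell-r$. It vanishes for $m>\ell$ and is non-zero for $m=\ell$. Since $\Lambda(f)=0$ by property (i), we arrive at
\begin{equation*}
\sum_{|\rho|=r}\frac{c_{\rho+1^\ell}}{[N+1]_\rho^M}\,\chi_\rho(\pi)=0\qquad\text{for all }\pi\in S_r .
\end{equation*}
The characters are linearly independent, so all $c_{\rho+1^\ell}$ vanish. This contradicts the choice of $r$ and $\ell$.
\end{proof}

For identically distributed entries, heavy monomials can no longer be tested one at a time, and we have to exclude cancellations between them.

\begin{proof}[Proof of Theorem \ref{iid}]
Define $F$ and $\varphi_d$ as in the proof of Proposition \ref{onefactor}. In the proof of Lemma \ref{perturb}, give all entries of $X=X_1$ the distribution $(1+\sum_i\epsilon_iu_i)\gamma$. The coefficient of $\epsilon_1\cdots\epsilon_n$ now shows that \eqref{orth} holds after summation over all choices of distinct entries $x_1,\ldots,x_n$. Call two monomials \emph{rearrangements} of each other if they differ by a permutation of the $N^2$ matrix positions. The corresponding Hermite products have equal norms. Hence, for each heavy monomial, the coefficients of its rearrangements in $\varphi_d(X^*X)$ sum to zero.

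Suppose that $\varphi_d\neq0$ for some $d>N+N^2/4$, and take $\ell,\psi,\nu,h$ as in the proof of Lemma \ref{heavy}. Then $h\nu_1\geq d-\ell>\ell^2/4\geq h(\ell-h)$, so that $c:=\ell-h+1\leq\nu_1$. We may thus use the block sizes $(c,1,\ldots,1)$ in \eqref{blocks}. We claim that every rearrangement of the resulting heavy monomial that has a non-zero coefficient arises from it by permuting rows and columns. Such permutations preserve $\varphi_d(X^*X)$, so the coefficients cannot sum to zero, a contradiction.

A rearrangement with non-zero coefficient occupies at least $\ell$ rows and $\ell$ columns, because $\varphi_d$ vanishes on matrices of smaller rank. If $c=1$ it has only $\ell$ entries, and the claim follows. Let $c\geq2$, and call $a-a'$ the charge of $x^a\bar x^{a'}$. By \eqref{cycle} the monomial has $c$ entries of charge $2$, $c$ entries of charge $-2$, and $h-1$ neutral entries. Unitary invariance forces the total charge of each row and of each column to vanish. Hence at most $c+h-1=\ell$ rows are occupied, and equality must hold. Each occupied row therefore contains either one neutral entry, or exactly two entries, which have opposite charges. The same is true for the columns.

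After permuting rows and columns, the rearrangement thus lives on a block diagonal $\ell\times\ell$ matrix. There are $h-1$ blocks consisting of one neutral entry, and each further block carries a cycle of entries with alternating charges. In every block the degree in $X$ exceeds the block size, so the contributing part of $\psi$ has positive degree in every block. By maximality of $h$ there are at most $h$ blocks, and hence there is exactly one cycle. Such a cycle has at most one distinguished entry, the one carrying the extra factor in \eqref{cycle}, and so it is unique up to permutations of rows and columns. This proves the claim.

Consequently $\varphi_d=0$ for $d>N+N^2/4$. As before $f$ is given by \eqref{fphi}, and the operators $D$ and $T$ preserve the degree.
\end{proof}

\begin{thebibliography}{00}

\bibitem{AGN}
Akemann, G., G\"otze, F., Neuschel, T. Characteristic polynomials of products of Wigner matrices: finite-$N$ results and Lyapunov universality (2020) [arXiv:2006.15180].

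\bibitem{AIK}
Akemann, G., Ipsen, J. R., Kieburg, M. Products of rectangular random matrices: singular values and progressive scattering. Physical Review E 88(5) (2013) 052118 [arXiv:1307.7560].

\bibitem{DF}
Desrosiers, P., Forrester, P. J. A note on biorthogonal ensembles. Journal of Approximation Theory 152(2) (2008) 167-187 [math-ph/0608052].

\bibitem{FG}
Forrester, P. J., Gamburd, A. Counting formulas associated with some random matrix averages. Journal of Combinatorial Theory, Series A 113(6) (2006) 934-951 [math/0503002].

\bibitem{GG}
Godsil, C. D., Gutman, I. On the matching polynomial of a graph. In: {\em Algebraic Methods in Graph Theory}, North-Holland, Amsterdam (1981) 241-249.

\bibitem{GW}
Goodman, R., Wallach, N. R. {\em Symmetry, Representations, and Invariants}, Springer, Dordrecht (2009).

\bibitem{GK}
G\"otze, F., K\"osters, H. On the second-order correlation function of the characteristic polynomial of a Hermitian Wigner matrix. Communications in Mathematical Physics 285(3) (2009) 1183-1205 [arXiv:0803.0926].

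\bibitem{HPS}
Hall, C., Puder, D., Sawin, W. F. Ramanujan coverings of graphs. Advances in Mathematics 323 (2018) 367-410.

\bibitem{Ito}
It\^o, K. Complex multiple Wiener integral. Japanese Journal of Mathematics 22 (1952) 63-86.

\bibitem{James}
James, A. T. Distributions of matrix variates and latent roots derived from normal samples. Annals of Mathematical Statistics 35(2) (1964) 475-501.

\bibitem{JKM}
Jonnadula, B., Keating, J. P., Mezzadri, F. Symmetric function theory and unitary invariant ensembles. Journal of Mathematical Physics 62 (2021) 093512 [arXiv:2003.02620].

\bibitem{KL}
Koehler, F., Leung, P. K. Wigner matrices and the $\alpha$-determinant (2026) [arXiv:2611.30883].

\bibitem{KZ}
Kuijlaars, A. B. J., Zhang, L. Singular values of products of Ginibre random matrices, multiple orthogonal polynomials and hard edge scaling limits. Communications in Mathematical Physics 332(2) (2014) 759-781.

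\bibitem{Mac}
Macdonald, I. G. {\em Symmetric Functions and Hall Polynomials}, second edition, Oxford University Press, Oxford (1995).

\bibitem{MSS}
Marcus, A. W., Spielman, D. A., Srivastava, N. Finite free convolutions of polynomials. Probability Theory and Related Fields 182 (2022) 807-848.

\end{thebibliography}
\end{document}
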